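# Epistemic Uncertainty Can Bound Excess Risk at Most Test Inputs: Optimal Ensemble Size in Well-Specified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior variance and mutual information are the standard metrics of epistemic uncertainty (EU), and users read them as estimates of how wrong a prediction may be. Futami (2025) bounded them from above in terms of excess risk, which does not say whether a small EU can guarantee a small error. We prove such a converse for suitably chosen posteriors and determine how many ensemble members it requires. We assume a well-specified model with a compact parameter set and continuous predictions. The distribution of the test inputs must be available, but it may be unrelated to the training distribution.

From the evidence lower bound of any variational posterior, we construct an ensemble of $M$ parameters with the following property. With probability at least $1-\delta$, for every $t>0$, its excess risk exceeds $t$ times its EU on at most a fraction $30/t+64K/M$ of the test inputs. Here $K=1$ for the squared loss and the variance, and $K$ is the number of classes for the log loss and the mutual information. The bound does not depend on the number of parameters or the sample size, and both terms are necessary up to constants. Without a limit on $M$, a concave objective makes the mean ratio of excess risk to EU at most one. We do not claim that these constructions are computationally efficient.

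## 1 INTRODUCTION

A learned predictor is often applied to inputs about which its training data say little. Epistemic uncertainty (EU) is meant to identify these inputs. It is usually measured by the variance or the mutual information of the predictions under an approximate posterior, obtained by variational inference (VI) or by training a small ensemble (Lakshminarayanan et al., 2017). A prediction is then trusted when its EU is small.

The quantity that EU should control is the excess risk. For exact Bayesian inference, the two agree on average when the true parameter is drawn from the prior (Xu & Raginsky, 2022). For a fixed true parameter and a variational posterior, Futami (2025) expressed both metrics as a Bayesian excess risk and bounded them from above in terms of the usual excess risk. That work also proposed an objective that rewards EU, and tested it with ensembles of 20 members.

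Trusting a confident prediction requires an inequality in the opposite direction. For posteriors in general, no such inequality holds (Lahlou et al., 2021; Kotelevskii et al., 2024), and there are negative results on obtaining faithful EU by loss minimization (Bengs et al., 2022). Ensemble size appears to be a further obstacle, since twenty networks span a negligible part of a large model. We therefore ask whether some posterior has an EU that bounds its own excess risk input by input, and how many members such a posterior needs.

We answer both questions for well-specified models with a compact parameter set and continuous predictions, given the distribution of the test inputs. Our first result concerns unrestricted posteriors. Maximizing the mean *logarithm* of EU over a set of plausible parameters makes the mean ratio of excess risk to EU at most one, whichever of those parameters is true (Theorem 1).

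Our main result is that ensembles achieve a comparable guarantee, with a size that does not depend on the model (Theorem 2). To bound the excess risk by $O(1/\alpha)$ times EU outside a fraction $\alpha$ of the test inputs, $O(1/\alpha)$ members suffice for the variance. For the mutual information with $K$ classes, $O(K/\alpha)$ members suffice. These orders are optimal in the worst case (Theorem 3), so the two metrics differ sharply when there are many classes.

We then turn these results into statistical guarantees. The plausible set can be read off the evidence lower bound, and for bounded models the resulting EU satisfies a fast-rate bound on the training distribution (Corollary 1). Any valid error bar, however it was obtained, can also be replaced by a valid EU whose mean ratio to it is at most one (Corollary 2). In contrast, there is a smooth $d$-parameter model in which both exact Bayesian inference and the unrestricted minimizer of Futami's objective underestimate the excess risk by a factor of at least $d/2$ (Proposition 1).

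## 2 PRELIMINARIES

We write $\mathcal P(C)$ for the probability distributions on a set $C$, and $|\cdot|$ for the Euclidean norm.

### 2.1 Variational Inference and Excess Risk

A parameter $\theta\in\Theta$ gives a prediction $f_\theta(x)$ at the input $x$. We treat two losses, each with a divergence $D$ and an integer $K$.

- **Squared loss.** The prediction is the conditional mean, in a Euclidean space of any dimension. We set $D(p,a)=|p-a|^2$ and $K=1$. This includes the Brier loss for classification.
- **Log loss.** The prediction is a probability vector on $K\ge2$ classes, and $D(p,a)=\mathrm{KL}(p\,\|\,a)$.

**Assumption 1.** *$\Theta$ is a compact metric space, and $f_\theta(x)$ is continuous in $\theta$ and measurable in $x$.*

This covers every finite model and every neural network with continuous activations and weights in a closed bounded set.

A posterior $q\in\mathcal P(\Theta)$ predicts $f_q(x):=\mathbb E_q f_\theta(x)$. If $\theta$ is the true parameter, the **prediction excess risk (PER)** at $x$ is

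$$\mathrm{PER}_q(\theta,x):=D(f_\theta(x),f_q(x)).\tag{1}$$

The statistical results use one more assumption.

**Assumption 2.** *The training pairs $(X_n,Y_n)_{n\le N}$ are i.i.d., with $X\sim\nu$ and $Y\sim p(\cdot|X,\theta^*)$ for some $\theta^*\in\Theta$. The likelihood is either categorical with probabilities $f_\theta(x)$, or Gaussian with mean $f_\theta(x)$ and known covariance $v^2I$.*

Let $L_N(\theta):=-\sum_n\log p(Y_n|X_n,\theta)$. For a prior $\pi$ independent of the data and a variational posterior $q_0$, the negative evidence lower bound is

$$F_N:=\mathbb E_{q_0}L_N(\theta)+\mathrm{KL}(q_0\,\|\,\pi).\tag{2}$$

Test inputs follow a distribution $\mu$ that is available to the learner. For example, $\mu$ may be the empirical distribution of an unlabeled test set. We assume no relation between $\mu$ and $\nu$.

### 2.2 Epistemic Uncertainty Metrics

Following Futami (2025), we measure EU by the **Bayesian excess risk (BER)**,

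$$\mathrm{BER}_q(x):=\mathbb E_qD(f_\theta(x),f_q(x)).\tag{3}$$

This is the posterior variance for the squared loss and the mutual information between the parameter and the label for the log loss. For every prediction $a$, the bias–variance identity gives

$$\mathbb E_qD(f_\theta(x),a)=\mathrm{BER}_q(x)+D(f_q(x),a).\tag{4}$$

For the squared loss and $a=f_{\theta^*}(x)$, this is Futami's decomposition of the excess risk into BER and PER. A converse to Futami's bound therefore amounts to bounding PER by a multiple of BER.

## 3 BOUNDING EXCESS RISK BY EPISTEMIC UNCERTAINTY

Sections 3.1 and 3.2 give deterministic results for an arbitrary set $C$ of plausible parameters. Section 3.3 chooses $C$ from the data, and Section 3.4 discusses objective functions. All proofs are in the Supplementary Materials.

### 3.1 The Risk-to-Uncertainty Ratio and a Logarithmic Objective

**Definition 1.** *The **risk-to-uncertainty ratio** is*

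$$R_q(\theta,x):=\frac{\mathrm{PER}_q(\theta,x)}{\mathrm{BER}_q(x)},$$

*with $0/0=0$ and $c/0=\infty$ for $c>0$.*

Let $U(x):=\max_{q\in\mathcal P(C)}\mathrm{BER}_q(x)$, and consider the objective

$$\Phi_\varepsilon(q):=\int_{\{U>0\}}\log\Big(\varepsilon+\frac{\mathrm{BER}_q(x)}{U(x)}\Big)\,d\mu(x).\tag{5}$$

The role of $\varepsilon$ and $U$ is to keep the integral finite. By Eq. (4), BER is a minimum of linear functions of $q$, so $\Phi_\varepsilon$ is concave.

**Theorem 1.** *Under Assumption 1, let $C\subset\Theta$ be nonempty and closed, and let $\mu$ be any input distribution. Let $q_\varepsilon$ maximize $\Phi_\varepsilon$ over $\mathcal P(C)$, and let $q$ be any weak limit point as $\varepsilon\downarrow0$. Then, for either loss,*

$$\int R_q(\theta,x)\,d\mu(x)\le1\qquad\text{for every }\theta\in C.\tag{6}$$

*If $\mu$ has finite support, every maximizer of $\Phi_0$ also satisfies Eq. (6).*

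The constant cannot be reduced, because $R_q(\theta,x)$ has mean one under $\theta\sim q$ wherever BER is positive.

**Remark 1.** Maximizing the mean of EU does not give this guarantee. Take two inputs with $\mu$-masses $\gamma$ and $1-\gamma$, and three regression functions with values $(A,0)$, $(-A,0)$ and $(0,1)$, where $A^2\gamma>1$. The mean variance is maximized by equal weights on the first two functions. If the third is true, the ratio is infinite on a fraction $1-\gamma$ of the inputs.

### 3.2 The Number of Ensemble Members

An **ensemble of size $M$** is the uniform distribution on a list of $M$ parameters, with repetitions allowed. Sampling from the posterior of Theorem 1 need not preserve its EU, because the EU at each input may come from a different set of rarely drawn parameters. Nevertheless, a good ensemble always exists.

**Theorem 2.** *Under Assumption 1, let $C\subset\Theta$ be nonempty and closed, and let $\mu$ be any input distribution. For either loss and every $M\ge1$, there is an ensemble $q$ of size $M$, with all members in $C$, such that*

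$$\mu\{x:R_q(\theta,x)>t\}\le\frac{30}{t}+\frac{64K}{M}\qquad\text{for every }\theta\in C\text{ and every }t>0.\tag{7}$$

One ensemble serves all $\theta\in C$ and all $t$. The bound involves no dimension, covering number, Lipschitz constant or lower bound on class probabilities.

The construction has two stages. Half of the members define an envelope that contains the prediction of every $\theta\in C$ at most inputs. The other half maximize the mean logarithm of EU, computed after projecting predictions onto this envelope. The projection ensures that one member can change the spread only by a bounded factor, so an exchange argument applies with absolute constants. The final ensemble uses the original, unprojected predictions.

**Theorem 3.** *Fix either loss, $M\ge1$ and $t\ge2$. There are a finite model and input distributions $\nu,\mu$ with the following property. For every $N$ and every possibly randomized learner that returns $q\in\mathcal P(\Theta)$ with at most $M$ atoms, some true parameter $\theta^*\in\Theta$ satisfies*

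$$\mathbb E\,\mu\{x:R_q(\theta^*,x)>t\}\ge\frac1{12}\max\Big\{\frac1t,\ \min\Big(1,\frac KM\Big)\Big\}.$$

Thus Eq. (7) is optimal up to constants, even among weighted and randomized ensembles.

**Remark 2.** For a classifier, the variance of the predicted probabilities can bound the Brier excess risk with an ensemble size independent of the number of classes. For the mutual information to bound the log-loss excess risk, the worst-case size grows linearly in that number.

**Remark 3.** The restriction to most inputs is necessary. The proof of Theorem 3 gives, for every $n\ge4$, a model with $n$ elements in which every $q$ has $R_q(\theta,x)\ge n/2$ for some $\theta$ and $x$. In particular, one posterior cannot serve all test distributions.

### 3.3 Guarantees for the True Parameter

For $\delta\in(0,1)$, we use the confidence set given by the evidence lower bound (Kirschner et al., 2025):

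$$C_N:=\{\theta\in\Theta:L_N(\theta)\le F_N+\log(1/\delta)\}.\tag{8}$$

The variational posterior $q_0$ in $F_N$ is arbitrary.

To state a rate, let $\mathcal N$ be the smallest number of functions $\bar p_i(y|x)$ such that $\int\bar p_i(y|x)\,dy\le1+N^{-2}$ for all $x$ and every $p(\cdot|\cdot,\theta)$ lies below some $\bar p_i$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) With probability at least $1-\delta$, simultaneously for every $\mu$, the posteriors that Theorems 1 and 2 construct from $C_N$ and $\mu$ satisfy Eqs. (6) and (7), respectively, at $\theta=\theta^*$.*

*(b) Suppose also that $|f_\theta(x)|\le H$ in the Gaussian case, or that all class probabilities are at least $e^{-H}$ in the categorical case. With probability at least $1-\delta$, every $q\in\mathcal P(C_N)$ satisfies*

$$\int\big(\mathrm{PER}_q(\theta^*,x)+\mathrm{BER}_q(x)\big)\,d\nu(x)\le\frac cN\Big(1+\frac{F_N-L_N(\theta^*)}2+\log\mathcal N+\frac32\log\frac1\delta\Big),\tag{9}$$

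*where $c$ depends only on $H$ and $v$.*

Part (a) needs no condition on the prior mass near $\theta^*$. A poor prior or a poor variational approximation enlarges $C_N$ but leaves the guarantee intact.

If $q_0$ minimizes Eq. (2) over a family $\mathcal Q$, the expectation of $F_N-L_N(\theta^*)$ is at most the usual PAC-Bayesian complexity

$$\inf_{q\in\mathcal Q}\Big\{N\,\mathbb E_q\mathbb E_\nu\mathrm{KL}\big(p(\cdot|X,\theta^*)\,\|\,p(\cdot|X,\theta)\big)+\mathrm{KL}(q\,\|\,\pi)\Big\}.$$

When this quantity and $\log\mathcal N$ are $O(d\log N)$, Eq. (9) gives the rate $d\log N/N$. This rate holds on the training distribution whichever $\mu$ was used to build the posterior.

We next compare EU with other error bars. For a predictor $g$ and a function $u>0$, call the pair $(g,u)$ **valid for $\theta$** if $\int D(f_\theta(x),g(x))/u(x)\,d\mu(x)\le1$.

**Corollary 2.** *Under Assumption 1, suppose that some method returns a pair $(g,u)$ that is valid for $\theta^*\in\Theta$ with probability at least $1-\delta$. Let $C$ be the set of parameters for which $(g,u)$ is valid. On the same event, the posteriors of Theorems 1 and 2 satisfy Eqs. (6) and (7), respectively, at $\theta^*$, and both satisfy*

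$$\int\frac{\mathrm{BER}_q(x)}{u(x)}\,d\mu(x)\le1.$$

*For the squared loss, both also satisfy $\int\mathrm{PER}_q(\theta^*,x)/u(x)\,d\mu(x)\le4$.*

In this sense, nothing is lost by insisting that an error bar be a posterior variance or a mutual information. Taking $u$ constant shows that the mean EU can be kept below any high-probability excess risk bound of any learner, including a minimax one.

### 3.4 Relationships with Objective Functions in VI

For regression, Futami (2025) proposed the rBER objective. For fixed $v$, it is equivalent to

$$\sum_{n=1}^N\frac{(Y_n-f_q(X_n))^2+\lambda\,\mathrm{BER}_q(X_n)}{2v^2}+\mathrm{KL}(q\,\|\,\pi).\tag{10}$$

Over all distributions, $\lambda=1$ gives the exact Bayesian posterior, and changing $v$ tempers it. In the following model, no choice of $\lambda\in[0,1]$ or $v$ gives a dimension-free guarantee.

**Proposition 1.** *Let $\Theta$ be the unit ball of $\mathbb R^d$, let $\pi$ be a centered isotropic Gaussian conditioned on $\Theta$, and let $f_\theta(x)=|\theta|^2\varphi(x)$ for a real function $\varphi$. For every dataset, every $v>0$ and every $\lambda\in[0,1]$, the minimizer $q$ of Eq. (10) over $\mathcal P(\Theta)$ satisfies $R_q(0,x)\ge d/2$ for the squared loss wherever $\varphi(x)\ne0$.*

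The constants in Theorem 2 are large, and its construction is involved. The next proposition gives three simpler variants with weaker forms of the guarantee. Write $\beta_M(t):=\frac1M+\frac{M+1}{Mt}$.

**Proposition 2.** *Under Assumption 1, let $C$ be nonempty and closed, and let $t>0$.*

*(a) (Random members.) There is $\rho\in\mathcal P(C)$ such that the ensemble $q$ of $M$ independent draws from $\rho$ satisfies $\mathbb E\,\mu\{R_q(\theta,\cdot)>t\}\le\beta_M(t)$ for every $\theta\in C$, for the squared loss. For the log loss and $M\ge10$, the same holds with the bound $3/t+(K+2)/M$.*

*(b) (Particle objective.) Consider the squared loss, with predictions in a set of diameter at most one, and let $\varepsilon>0$. Let $q$ be an ensemble of size $M$ in $C$. Suppose that replacing one member by an element of $C$ never increases $\int\log(\mathrm{BER}_q+\varepsilon)\,d\mu$. Then, for every $\theta\in C$,*

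$$\mu\{\mathrm{PER}_q(\theta,\cdot)>t(\mathrm{BER}_q+\varepsilon)\}\le\Big(1+\log\Big(1+\frac1{M\varepsilon}\Big)\Big)\beta_M(t).$$

*(c) (Streaming inputs.) Let $C$ be finite, let $\gamma>0$, and let $x_1,\dots,x_T$ be arbitrary unlabeled inputs. Start from the uniform distribution $q_1$ on $C$ and set*

$$q_{s+1}(\theta)=q_s(\theta)\,\frac{1+\gamma R_{q_s}(\theta,x_s)}{1+\gamma},$$

*skipping the update when $\mathrm{BER}_{q_s}(x_s)=0$. For either loss and every $\theta\in C$, the fraction of rounds with $R_{q_s}(\theta,x_s)>t$ is at most $\big(\frac1t+\gamma\big)\big(1+\frac{\log|C|}{\gamma T}\big)$.*

For example, $\beta_{20}(25)=0.092$. With 20 members drawn as in part (a), each $\theta\in C$ lies within five ensemble standard deviations of the ensemble mean on more than 90% of the test inputs, in expectation. Part (c) needs no advance knowledge of the test inputs.

## 4 DISCUSSION WITH EXISTING WORK

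Our starting point is the BER of Futami (2025) and that paper's proposal to reward it during training. The bounds proved there hold for every posterior and show that EU is small when the excess risk is small. Ours go in the other direction and, by Proposition 1, must restrict the choice of posterior.

The closest construction is that of Bajgiran et al. (2022), who maximize the variance of a quantity of interest over a likelihood region. Applied to the vector of test predictions, their result bounds the mean excess risk by the mean variance, with a bound on the number of atoms that grows with the number of test inputs. The redundancy–capacity theorem is the analogue for the log loss (Haussler, 1997). Remark 1 shows that such guarantees allow zero EU and positive error at almost all inputs. The first-order argument behind Theorem 1 is classical in optimal design (Kiefer & Wolfowitz, 1960) and log-optimal investment, and Corollary 2 parallels the competitive optimality of Bell & Cover (1980).

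For noiseless binary labels, Goldwasser et al. (2020) use a few classifiers that fit the training data and disagree on the test inputs to decide where to abstain. Kalai & Kanade (2021) minimize the worst-case loss at a fixed abstention cost, including in regression. These works bound the total error on accepted inputs. We bound the ratio of error to EU, over all scales of error and with noisy labels. Ensembles trained to disagree away from the training data have also been studied empirically (Jain et al., 2020).

Coverage at most inputs is an established criterion in nonparametric regression (Nychka, 1988; Cai et al., 2014), and frequentist coverage of variational credible balls is known for Gaussian processes (Nieman et al., 2022). Those results use the structure of particular models.

The first stage of Theorem 2 uses a theorem on committee selection (Cheng et al., 2020; Jiang et al., 2020), with test inputs as voters and parameters as candidates. On its own, it controls the ratio only at a level $t$ of order $M$. The exchange argument in the second stage follows local search for Nash welfare (Fain et al., 2018). To our knowledge, joining the two by projection is new, as are the resulting bound for all $t$ and the optimal dependence on $K$.

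In Proposition 2, the fixed-point argument follows Levin (1976) and Müller & Norets (2016). The count for the squared loss is a version of the inequality of Saw et al. (1984), and the streaming update has the form of Soft-Bayes (Orseau et al., 2017).

## 5 CONCLUSION AND LIMITATION

In a well-specified compact model with continuous predictions, the usual EU metrics of a suitable ensemble bound its excess risk at most inputs of any given test distribution. The required size is independent of the number of parameters, and we determined it up to constants for both metrics.

Several limitations remain. The constructions require global optimization over $C$, or updates over all of its elements, and we have not tested them numerically. The log loss is treated only for finitely many classes. Under misspecification, the theorems still control the divergence from every parameter in $C$, but this divergence is no longer the excess risk. Finally, the size of EU does depend on the complexity of the model. If the model can interpolate arbitrary data, $C_N$ may be so large that the resulting EU is uninformative.

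# Supplementary Materials

## A Notation and auxiliary lemmas

### A.1 Properties of the divergence

For the log loss, we extend $D$ to $[0,\infty)^K$ by

$$D(p,a)=\sum_k d(p_k,a_k),\qquad d(p,a)=p\log(p/a)-p+a,$$

where $d(0,a)=a$ and $d(p,0)=\infty$ for $p>0$. The function $d$ is nonnegative, jointly convex and lower semicontinuous, and Eq. (4) remains valid. For $a>0$,

$$\frac{3(p-a)^2}{2(p+2a)}\le d(p,a)\le\frac{(p-a)^2}{a}.\tag{11}$$

The upper bound follows from $\log s\le s-1$. The lower bound is the elementary inequality in the proof of Pinsker's inequality (Tsybakov, 2009, Lemma 2.5).

For each $x$, Assumption 1 makes $\mathrm{BER}_q(x)$ finite and weakly continuous in $q$. Indeed, it equals $\mathbb E_q\phi(f_\theta(x))-\phi(f_q(x))$, where $\phi$ is the squared norm or the negative entropy. PER is lower semicontinuous in $(\theta,q)$. Since $R_q>t$ is equivalent to $\mathrm{PER}_q-t\,\mathrm{BER}_q>0$, Fatou's lemma shows that

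$$(\theta,q)\mapsto\mu\{x:R_q(\theta,x)>t\}\quad\text{is lower semicontinuous.}\tag{12}$$

### A.2 Removing one prediction

For a finite list $T$ of predictions with mean $a$, define its spread as $W(T):=\sum_{p\in T}D(p,a)$. By Eq. (4), the mean minimizes this sum. An ensemble of size $M$ has spread $M\cdot\mathrm{BER}$.

For the log loss, call an entry of a list *dominant* if one of its coordinates exceeds the sum of that coordinate over the other entries. A list has at most $K$ dominant entries.

**Lemma 1.** *Let $T$ have $M+1$ entries and mean $a$. Remove an entry $p$, let $b$ be the mean of the rest, and put $\Delta:=W(T)-W(T-p)$. Then $0\le\Delta\le D(p,b)$. Moreover,*

$$\Delta\le c_1D(p,a),\qquad D(p,b)\le c_2\Delta.$$

*For the squared loss, these are equalities with $c_1=c_2=1+1/M$. For the log loss, they hold with $c_1=3/2$ and $c_2=2$, provided that $M\ge10$ and $p$ is not dominant.*

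*Proof.* Applying Eq. (4) to $T-p$ and to $T$ gives

$$\Delta=D(p,a)+M\,D(b,a),\qquad D(p,b)=\Delta+(M+1)\,D(a,b).\tag{13}$$

This proves the first claim. Since $a-b=(p-a)/M$, it also proves the equalities for the squared loss.

For the log loss, consider one coordinate. If $a=0$, all terms vanish. Otherwise, $p\le Mb$ and $p+Mb=(M+1)a$ imply $p\le(M+1)a/2\le Mb$. By Eq. (11) and $M\ge10$,

$$d(p,a)\ge\frac{3(p-a)^2}{(M+5)a}\ge\frac{2(p-a)^2}{Ma}.$$

The upper bound in Eq. (11) then gives

$$M\,d(b,a)\le\frac{(p-a)^2}{Ma}\le\frac{d(p,a)}2,\qquad (M+1)\,d(a,b)\le\frac{(M+1)(p-a)^2}{M^2b}\le\frac{2(p-a)^2}{Ma}\le d(p,a).$$

Summing over coordinates in Eq. (13), we obtain $\Delta\le\frac32D(p,a)$ and $D(p,b)\le\Delta+D(p,a)\le2\Delta$. □

### A.3 Committees

The next lemma and its proof are due to Cheng et al. (2020) and Jiang et al. (2020). We include the proof in the form that we need.

**Lemma 2.** *Let $C$ be finite and nonempty, let $P$ be a finite measure on $\Omega$, and let $s_\omega(\theta)$ be real scores, measurable in $\omega$. For every $m\ge1$, there is a list $B\in C^m$ such that*

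$$P\{\omega:s_\omega(\theta)>\max_{\theta'\in B}s_\omega(\theta')\}\le16P(\Omega)/m\qquad\text{for all }\theta\in C.$$

*Proof.* Write $s_\omega(A)$ for the largest score in a list $A$, with $s_\omega(\emptyset)=-\infty$. We show by induction on $k\ge0$ that, for every $P$, some list of length at most $2k$ achieves the bound $8P(\Omega)/(k+1)$. Taking $k=\lfloor m/2\rfloor$ and padding the list then proves the lemma. The case $k=0$ is trivial.

Let $k\ge1$. If $\theta$ and the entries of $A\in C^k$ are drawn independently from one distribution, symmetry shows that $s_\omega(\theta)>s_\omega(A)$ has probability at most $1/(k+1)$. By the minimax theorem for finite games, there is therefore a distribution $\Lambda$ on $C^k$ with

$$\mathbb E_{A\sim\Lambda}P\{s_\omega(\theta)>s_\omega(A)\}\le P(\Omega)/(k+1)\qquad\text{for all }\theta\in C.$$

Let $\tau(\omega)$ be the smallest value such that $\Lambda\{A:s_\omega(A)\le\tau(\omega)\}\ge1/4$. Then $P\{s_\omega(\theta)>\tau(\omega)\}\le4P(\Omega)/(k+1)$ for all $\theta$.

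We also have $\Lambda\{A:s_\omega(A)<\tau(\omega)\}\le1/4$. Hence, for some $A$, the set $\Omega':=\{\omega:s_\omega(A)<\tau(\omega)\}$ has measure at most $P(\Omega)/4$. Apply the induction hypothesis with $\lfloor k/2\rfloor$ to the restriction of $P$ to $\Omega'$. This gives a list $A'$ of length at most $k$ whose bound on $\Omega'$ is at most $4P(\Omega)/(k+1)$.

Outside $\Omega'$, $s_\omega(\theta)>s_\omega(A)$ implies $s_\omega(\theta)>\tau(\omega)$. The concatenation of $A$ and $A'$ thus achieves $8P(\Omega)/(k+1)$. □

## B Proofs of theorems in Section 3

### B.1 Proof of Theorem 1

For $\varepsilon>0$, the objective is continuous on the weakly compact set $\mathcal P(C)$, so maximizers and limit points exist. Where $U(x)=0$, all parameters in $C$ make the same prediction and the ratio is zero. All integrals below are over $\{U>0\}$.

Fix $\theta\in C$. For $s\in(0,1)$, put $q'=(1-s)q_\varepsilon+s\delta_\theta$, $a_s=f_{q'}$ and $u=\mathrm{BER}_{q_\varepsilon}+\varepsilon U$. By Eq. (4),

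$$\mathrm{BER}_{q'}\ge(1-s)\,\mathrm{BER}_{q_\varepsilon}+s\,D(f_\theta,a_s),$$

and hence

$$\frac{\mathrm{BER}_{q'}+\varepsilon U}{u}\ge(1-s)\Big(1+\frac{s\,D(f_\theta,a_s)}u\Big).$$

Since $\Phi_\varepsilon(q')\le\Phi_\varepsilon(q_\varepsilon)$,

$$\int\frac1s\log\Big(1+\frac{s\,D(f_\theta,a_s)}u\Big)d\mu\le-\frac{\log(1-s)}s.$$

Let $s\downarrow0$. Lower semicontinuity of $D$ and Fatou's lemma give

$$\int\frac{\mathrm{PER}_{q_\varepsilon}(\theta,x)}{\mathrm{BER}_{q_\varepsilon}(x)+\varepsilon U(x)}\,d\mu(x)\le1.$$

Along a sequence with $\varepsilon\to0$ and $q_\varepsilon\to q$, the limit inferior of the integrand is at least $R_q(\theta,x)$. Another application of Fatou's lemma proves Eq. (6).

If $\mu$ has finite support, a finite mixture has positive BER at every support point where $U>0$. Every maximizer of $\Phi_0$ then has this property too, and the argument applies directly with $\varepsilon=0$. □

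### B.2 Proof of Theorem 2

The bound is trivial for $M\le64$, so let $M>64$. Put $m=\lceil M/2\rceil$ and $r=M-m$, so that $r\le m$ and $r+1\ge M/2$. We assume that $C$ is finite until Step 4.

**Step 1: The envelope.** We choose a list $B\in C^m$ and a closed convex set $E(x)$ that contains its predictions at $x$.

For the log loss, apply Lemma 2 to $\omega=(x,k,\pm)$ with scores $\pm f_\theta(x)_k$. The measure is the product of $\mu$ and counting measure, with total mass $2K$. Let $E(x)$ be the smallest axis-parallel box that contains the predictions of $B$.

For the squared loss, fix $\theta_0\in C$. Apply Lemma 2 with $P=\mu$, length $m-1$ and scores $|f_\theta(x)-f_{\theta_0}(x)|$, and add $\theta_0$ to the resulting list to form $B$. Let $E(x)$ be the smallest closed ball centered at $f_{\theta_0}(x)$ that contains the predictions of $B$.

In both cases, the set $G_\theta:=\{x:f_\theta(x)\in E(x)\}$ satisfies

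$$\mu(G_\theta^c)\le64K/M\qquad\text{for all }\theta\in C.\tag{14}$$

Now let $T$ be any list that contains the predictions of $B$ at $x$, and let $b$ be its mean. We claim that

$$D(p,b)\le\kappa\,W(T)\qquad\text{for all }p\in E(x),\tag{15}$$

with $\kappa=1$ for the log loss and $\kappa=5$ for the squared loss.

For the log loss, $d(\cdot,b_k)$ is convex, so it is largest at an endpoint of the $k$-th side of the box. That endpoint is the $k$-th coordinate of an entry of $T$, and summing over $k$ proves the claim. For the squared loss, let $c$ be the center of the ball, and let $e$ be the prediction of another entry of $B$ that lies on its boundary. Then $|p-b|\le2|c-b|+|e-b|$, and the Cauchy–Schwarz inequality proves the claim.

**Step 2: The remaining members.** Let $\Pi_x$ be the Euclidean projection onto $E(x)$, and put $g_\theta(x):=\Pi_xf_\theta(x)$. On $B$, the functions $g_\theta$ and $f_\theta$ agree. For a list $S$ of parameters, let $W_x(S)$ be the spread of the projected predictions of $B$ and $S$ together. Define

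$$\mathcal X_+:=\{x:W_x(\emptyset)>0\},\qquad\Psi(S):=\int_{\mathcal X_+}\log\frac{W_x(S)}{W_x(\emptyset)}\,d\mu(x).$$

By Lemma 1 and Eq. (15), adding one member multiplies $W_x$ by a factor in $[1,1+\kappa]$. Thus $\Psi$ is finite. Choose $S\in C^r$ to maximize $\Psi$, and let $q$ be the ensemble formed by $B$ and $S$. Let $\bar g(x)$ be the mean of its $M$ projected predictions.

Fix $\theta\in C$, and let $S'$ be $S$ with $\theta$ appended. For each of the $r+1$ entries $j$ of $S'$ and each $x\in\mathcal X_+$, put

$$\Delta_j:=W_x(S')-W_x(S'-j),\qquad z_j:=\frac{\Delta_j}{W_x(S'-j)}\in[0,\kappa].$$

We write $z_\theta$ for the appended entry. The optimality of $S$ gives $\Psi(S'-j)\le\Psi(S)$ for every $j$. Subtracting from $\Psi(S')$ and averaging over $j$, we get

$$\int_{\mathcal X_+}\log(1+z_\theta)\,d\mu\le\frac1{r+1}\int_{\mathcal X_+}\sum_j\log(1+z_j)\,d\mu.\tag{16}$$

The function $\log(1+z)/z$ decreases and $(1+z)\log(1+z)/z$ increases. With $\ell:=\log(1+\kappa)/\kappa$, this gives

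$$\ell z\le\log(1+z)\le\ell(1+\kappa)\frac z{1+z}\qquad(0\le z\le\kappa).$$

For the log loss, no projected prediction of $S'$ is dominant, because each of its coordinates is at most the same coordinate of some member of $B$. Lemma 1 therefore applies for both losses, and

$$\sum_j\frac{z_j}{1+z_j}=\frac{\sum_j\Delta_j}{W_x(S')}\le c_1.$$

Substituting into Eq. (16) yields $\int_{\mathcal X_+}z_\theta\,d\mu\le2(1+\kappa)c_1/M$. Lemma 1 also gives $D(g_\theta,\bar g)\le c_2z_\theta W_x(S)$. Hence

$$\int_{\mathcal X_+}\frac{D(g_\theta(x),\bar g(x))}{W_x(S)/M}\,d\mu(x)\le2(1+\kappa)c_1c_2\le\begin{cases}12&\text{for the log loss,}\\14&\text{for the squared loss.}\end{cases}\tag{17}$$

Outside $\mathcal X_+$, the envelope is a single point, so $D(g_\theta,\bar g)=0$.

**Step 3: Removing the projection.** Fix $x$. Write $f_j$ and $g_j$ for the original and projected predictions of the $M$ members, and put $a=f_q(x)$.

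The projection does not increase $D$. For the squared loss, this holds because the projection is a contraction. For the log loss, it acts on each coordinate separately. Two values $p,a$ are either mapped to the same point or moved toward each other without changing their order. Neither operation increases $d(p,a)$, which is the integral of $|p-s|/s$ over the interval between $p$ and $a$. Consequently,

$$W_x(S)\le\sum_jD(g_j,\Pi_xa)\le\sum_jD(f_j,a)=M\,\mathrm{BER}_q(x).\tag{18}$$

We next show that

$$D(p,a)\le2D(p,\bar g)+c_3\,\mathrm{BER}_q(x)\qquad\text{for all }p\in E(x),\tag{19}$$

with $c_3=2$ for the squared loss and $c_3=6$ for the log loss. Since $r\le m$, we can pair each entry $j$ of $S$ with a distinct entry $i(j)$ of $B$.

For the squared loss, $|g_j-f_j|\le|f_{i(j)}-f_j|\le|f_{i(j)}-a|+|f_j-a|$ for every $j$ in $S$. Summing gives

$$|\bar g-a|\le\frac1M\sum_{j=1}^M|f_j-a|\le\sqrt{\mathrm{BER}_q(x)},$$

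and Eq. (19) follows.

For the log loss, consider one coordinate, in which the box is an interval $[l,u]$. If $a=0$, all terms vanish, so let $a>0$. Projection raises each of the $r$ values from $S$ by at most $l$, while each of the $m$ values from $B$ is at least $l$. Thus $\bar g-a\le rl/M\le a$, that is, $\bar g\le2a$. If $p>0$, then $\bar g\ge u/M>0$, and $\log s\le s-1$ gives

$$d(p,a)-2d(p,\bar g)=p\log\frac{\bar g^2}{ap}+p+a-2\bar g\le\frac{(\bar g-a)^2}a.$$

The resulting inequality also holds for $p=0$. By Eq. (11) and $\bar g\le2a$, its right-hand side is at most $\frac83d(\bar g,a)$.

For $j$ in $S$, the value $g_j$ lies between $f_j$ and $f_{i(j)}$, so convexity gives $d(g_j,a)\le d(f_j,a)+d(f_{i(j)},a)$. By Jensen's inequality,

$$d(\bar g,a)\le\frac1M\sum_{j=1}^Md(g_j,a)\le\frac2M\sum_{j=1}^Md(f_j,a).$$

Summing over coordinates proves Eq. (19), since $16/3\le6$.

On $G_\theta$ we have $f_\theta=g_\theta$. Eqs. (17)–(19) therefore bound $\int_{G_\theta}R_q(\theta,x)\,d\mu(x)$ by $2\cdot12+6=30$ for the log loss and by $2\cdot14+2=30$ for the squared loss. Markov's inequality and Eq. (14) prove Eq. (7).

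**Step 4: Compact sets.** Take increasing finite sets $C^{(n)}\subset C$ with dense union, and let $q_n$ be the ensemble constructed for $C^{(n)}$. Since $C^M$ is compact, a subsequence converges to an ensemble $q$ of size $M$ in $C$. For $\theta\in C$, choose $\theta_n\in C^{(n)}$ with $\theta_n\to\theta$. Eq. (7) holds for each pair $(\theta_n,q_n)$, and by Eq. (12) it holds for $(\theta,q)$. □

### B.3 Proof of Theorem 3

Let the inputs be $\{0,1,\dots,n\}$, let $\nu=\delta_0$, and let $\mu$ be uniform on $\{1,\dots,n\}$. The parameters are pairs $(i,k)$ with $1\le i\le n$ and $1\le k\le J$.

For the log loss, the classes are $0,\dots,K-1$ and $J\le K-1$. The parameter $(i,k)$ predicts class $k$ with certainty at $x=i$ and class $0$ with certainty elsewhere. For the squared loss, $J=1$ and $f_{(i,1)}(x)=\mathbf 1\{x=i\}$, with Gaussian noise.

In both cases, the law of the learner's output does not depend on $\theta^*$. Suppose that, for every admissible $q$, at least half of the parameters $(i,k)$ have $R_q((i,k),i)>t$. Averaging over parameters then gives a $\theta^*$ with $\mathbb E\,\mu\{R_q(\theta^*,\cdot)>t\}\ge1/(2n)$. We verify this condition for two choices of $(n,J)$.

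*The term $K/M$.* Take $J=\max(1,K-1)$ and $n=\lceil2M/J\rceil$. At least half of the parameters are not atoms of $q$, and each of these has $R_q((i,k),i)=\infty$. Since $n\le3\max(1,M/J)$ and $J\ge K/2$, we have $1/(2n)\ge\min(1,K/M)/12$.

*The term $1/t$.* Take $J=1$. If $(i,1)$ has weight $w\le1/4$, its ratio at $x=i$ is at least $1/(2w)$. For the squared loss, the ratio is $(1-w)/w$. For the log loss, PER is $\log(1/w)$, and BER is the binary entropy of $w$, which is at most $2w\log(1/w)$. This also proves Remark 3.

Now let $n=\lceil4t\rceil\le5t$. At most $2t\le n/2$ parameters have weight at least $1/(2t)$, and all the others have ratio above $t$. Here $1/(2n)\ge1/(10t)$.

The model with the larger of the two bounds proves the theorem. □

## C Proofs of the corollaries

### C.1 Proof of Corollary 1

(a) The set $C_N$ is closed, and it contains a minimizer of $L_N$. The Gibbs variational inequality gives $F_N\ge-\log\int e^{-L_N}d\pi$. Hence $\theta^*\notin C_N$ implies

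$$\int e^{L_N(\theta^*)-L_N(\theta)}\,d\pi(\theta)>1/\delta.$$

The left-hand side has expectation at most one, so this event has probability at most $\delta$. On its complement, Theorems 1 and 2 apply to $\theta^*$ for every $\mu$.

(b) We use the bracketing argument of Wong & Shen (1995). Write $p_\theta$ for the likelihood, and put

$$h^2(\theta):=1-\mathbb E_\nu\int\sqrt{p_\theta p_{\theta^*}}\,dy,\qquad A_i:=\mathbb E_\nu\int\sqrt{\bar p_ip_{\theta^*}}\,dy.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\prod_{n=1}^N\sqrt{\frac{\bar p_i(Y_n|X_n)}{p_{\theta^*}(Y_n|X_n)}}\le\frac{\mathcal NA_i^N}{\delta}\qquad\text{for all }i.$$

If $p_\theta\le\bar p_i$, then $\sqrt{\bar p_i}\le\sqrt{p_\theta}+\sqrt{\bar p_i-p_\theta}$, and the Cauchy–Schwarz inequality gives $A_i\le1-h^2(\theta)+1/N$. On this event, every $\theta$ therefore satisfies

$$Nh^2(\theta)\le1+\tfrac12\big(L_N(\theta)-L_N(\theta^*)\big)+\log(\mathcal N/\delta).$$

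For $\theta\in C_N$, the right-hand side is at most the bracket in Eq. (9).

Both $\mathbb E_\nu D(f_\theta,f_{\theta^*})$ and $\mathbb E_\nu D(f_{\theta^*},f_\theta)$ are at most a constant times $h^2(\theta)$. In the Gaussian case, this follows from boundedness and

$$h^2(\theta)=\mathbb E_\nu\big[1-e^{-|f_\theta-f_{\theta^*}|^2/(8v^2)}\big].$$

In the categorical case, it follows because $(p-a)^2$ and $d(p,a)$ are both at most $(p-a)^2/a\le4e^H(\sqrt p-\sqrt a)^2$.

Finally, $\mathrm{BER}_q\le\mathbb E_qD(f_\theta,f_{\theta^*})$ by Eq. (4), and $\mathrm{PER}_q(\theta^*,\cdot)\le\mathbb E_qD(f_{\theta^*},f_\theta)$ by convexity. □

### C.2 Proof of Corollary 2

The set $C$ is closed by Fatou's lemma and the lower semicontinuity of $D$. On the stated event it contains $\theta^*$, so Theorems 1 and 2 apply. For every $q\in\mathcal P(C)$, Eq. (4) gives

$$\int\frac{\mathrm{BER}_q+D(f_q,g)}u\,d\mu=\mathbb E_q\int\frac{D(f_\theta,g)}u\,d\mu\le1.$$

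This proves the bound on BER. For the squared loss, the last claim follows from $|f_{\theta^*}-f_q|^2\le2|f_{\theta^*}-g|^2+2|f_q-g|^2$. □

## D Proofs of the propositions

### D.1 Proof of Proposition 1

Put $z=|\theta|^2\in[0,1]$. For some $A\ge0$ and $b\in\mathbb R$, Eq. (10) equals

$$\lambda A\,\mathbb E_qz^2+(1-\lambda)A(\mathbb E_qz)^2-b\,\mathbb E_qz+\mathrm{KL}(q\,\|\,\pi)$$

up to a constant. For $s\in[0,1]$, let

$$q_s\propto\pi\exp\{-\lambda Az^2-(2(1-\lambda)As-b)z\}.$$

Up to a constant, the objective is $\mathrm{KL}(q\,\|\,q_s)+(1-\lambda)A(\mathbb E_qz-s)^2$. The continuous map $s\mapsto\mathbb E_{q_s}z$ has a fixed point in $[0,1]$, and the corresponding $q_s$ is the unique minimizer.

Under this minimizer, $z$ has density $\psi(z)\propto z^{k-1}e^{-V(z)}$ on $[0,1]$, where $k=d/2$ and $V$ is a convex polynomial. Integration by parts gives

$$k=\mathbb E[zV'(z)]+\psi(1),\qquad(k+1)\,\mathbb Ez=\mathbb E[z^2V'(z)]+\psi(1).$$

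Therefore,

$$(k+1)(\mathbb Ez)^2-k\,\mathbb Ez^2=\big(\mathbb Ez\;\mathbb E[z^2V']-\mathbb Ez^2\;\mathbb E[zV']\big)+\psi(1)\big(\mathbb Ez-\mathbb Ez^2\big).$$

The first term is $(\mathbb Ez)^2$ times the covariance of $z$ and $V'(z)$ under the density $z\psi(z)/\mathbb Ez$. It is nonnegative because $V'$ is nondecreasing. The second term is nonnegative because $z\le1$. Thus $R_q(0,x)=(\mathbb Ez)^2/\mathrm{Var}(z)\ge k$. □

### D.2 Proof of Proposition 2

(a) Take $M+1$ predictions with spread $W$. Call an entry $j$ *bad* if its ratio with respect to the ensemble of the other $M$ exceeds $t$. No entry is bad if $W=0$.

Otherwise, if $j$ is bad and not dominant, Lemma 1 gives $c_2\Delta_j>t(W-\Delta_j)/M$, so $\Delta_j>tW/(c_2M+t)$. The sum of $\Delta_j$ over entries that are not dominant is at most $c_1W$. There are thus at most $c_1(c_2M/t+1)$ bad entries, plus at most $K$ dominant ones for the log loss. The fraction of bad entries is therefore at most the stated bound, which we denote by $\beta$.

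Let $C$ be finite, and let $e(\theta,\rho):=\mathbb E\,\mu\{R_q(\theta,\cdot)>t\}$, where $q$ consists of $M$ independent draws from $\rho$. By exchangeability, $\mathbb E_{\theta\sim\rho}e(\theta,\rho)\le\beta$ for every $\rho$. The continuous map

$$\rho\mapsto\frac{\rho+(e(\cdot,\rho)-\beta)_+}{1+\sum_\theta(e(\theta,\rho)-\beta)_+}$$

has a fixed point by Brouwer's theorem. If the sum in the denominator were positive there, $\rho$ would be supported on $\{e(\cdot,\rho)>\beta\}$, which is impossible. Hence $e(\theta,\rho)\le\beta$ for all $\theta$.

For compact $C$, take finite approximations as in Step 4 of Appendix B.2 and a weak limit point of the resulting distributions. The bound passes to the limit by Eq. (12) and the portmanteau theorem.

(b) Append $\theta$ to the ensemble, and let $W$ be the spread of the $M+1$ predictions at $x$. Put $z_j:=\Delta_j/(W-\Delta_j+M\varepsilon)$. By Lemma 1, $z_j\le1/(M\varepsilon)$. With $\Lambda:=1+\log(1+1/(M\varepsilon))$, we have

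$$\log(1+z_j)\le\big(1+\log(1+z_j)\big)\frac{z_j}{1+z_j}\le\frac{\Lambda\Delta_j}{W+M\varepsilon}.$$

Moreover, $\sum_j\Delta_j=(1+1/M)W$. The argument for Eq. (16), now averaged over all $M+1$ entries, gives $\int\log(1+z_\theta)\,d\mu\le\Lambda/M$. By Lemma 1,

$$z_\theta=\frac{\mathrm{PER}_q(\theta,x)}{(M+1)(\mathrm{BER}_q(x)+\varepsilon)}.$$

On the set in the statement, $\log(1+z_\theta)\ge t/(M+1+t)$. Markov's inequality completes the proof.

(c) Each $q_s$ has full support. When BER is positive, the ratio has mean one under $q_s$, so the update preserves total mass. In a skipped round, all ratios are zero. From $q_{T+1}(\theta)\le1$, we obtain

$$\sum_{s=1}^T\log\big(1+\gamma R_{q_s}(\theta,x_s)\big)\le\log|C|+\gamma T.$$

All terms are nonnegative, and each round with ratio above $t$ contributes at least $\gamma t/(1+\gamma t)$. Dividing by $T\gamma t/(1+\gamma t)$ gives the stated fraction. □
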